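\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmod}{h_{\mathrm{mod}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\idim}{idim}
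\DeclareMathOperator{\re}{Re}

\title{Process Dimension, Quantum Memory and Isomorphisms\\ of Non-Commutative Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary states of a spin chain with finite process dimension $d$, that is, finitely correlated states,
and prove two bounds which depend on $d$ alone. First, every such state is generated exactly by a quantum memory,
possibly infinite-dimensional, of entropy $O(d\log d)$. Second, if the state is faithful on its GNS von Neumann algebra,
the dynamical entropy of its modular group is $O(d\log d)$. The latter quantity is an isomorphism invariant. We deduce
that for every $d$ there is a mixing finitely correlated state of the qubit chain, with arbitrarily small excess
entropy, which is not isomorphic to any process of dimension at most $d$. By contrast, every mixing classical process of
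finite dimension is isomorphic to a process of dimension one.
\end{abstract}

\section{Introduction}

A complexity measure assigns to a process the size of its smallest representation of a given kind. Two questions arise
for any such measure. Does it control the memory of a physical device that produces the process? And does it describe
the underlying dynamical system, or only the way this system has been coded into a sequence of outputs?

Process dimension is the size of the smallest linear representation, called observable operator model in the classical
case (\cite{Jaeger}). L\"ohr, Szko{\l}a and Ay proposed it in \cite{LSA} as a complexity measure which, unlike
statistical complexity, passes directly to states of quantum spin chains. They established lower semi-continuity and
additivity over ergodic components. The states of finite dimension are the finitely correlated states of \cite{FNW}. In
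this paper we address both questions for process dimension.

The difficulty in the first question is that a linear model need not be physical. There are processes of dimension three
which no finite-dimensional quantum memory generates (\cite{FLW}), and the rank of a local purification is not bounded by
any function of the operator Schmidt rank (\cite{DSPC}). We measure the memory by its entropy instead, as is customary
for quantum models of classical processes (\cite{GWRV,YBNG}). Recent work on quantum outputs identifies minimal causal
models when a finite-dimensional primitive one exists (\cite{Elliott}), and bounds the memory entropy from below
(\cite{CBG}). We obtain a general upper bound. Every stationary process of dimension $d$, classical or not, has an exact
stationary quantum generator with memory entropy at most $c\,d\log d$. The constant $c$ is absolute, so neither the size
of the output algebra nor the correlation length enters.

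For classical processes the second question is settled by Ornstein theory. A mixing process of finite dimension is
isomorphic to an i.i.d.\ process, so all of its complexity can be removed by recoding. Ornstein's theorem has recently
been extended to Connes--St{\o}rmer Bernoulli and Markov shifts (\cite{NP}). On the other hand, quasi-free states are
known to give quantum K-systems that are not Bernoulli (\cite{GN}). We show that non-commutative processes form an
infinite hierarchy: there are mixing finitely correlated states whose dimension is as large as we please in
\emph{every} isomorphic presentation, over every finite-dimensional output algebra. Their excess entropy can be taken
arbitrarily small. Process dimension therefore detects an intrinsic complexity which the mutual information between past
and future misses.

The invariant we use is the dynamical entropy (\cite{Connes,CNT}) of the modular group. It is defined whenever the state
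is faithful on its von Neumann algebra, and for quasi-free states it is given by a known formula (\cite{SV,Neshveyev}).
The new result is that it is at most $c\,d\log d$ for every faithful process of dimension $d$.

Both bounds come from one estimate on the entanglement created by a function of a density matrix $\rho$ of small
operator Schmidt rank. The small incremental entangling theorem (\cite{VMV}) does not apply here, because $\log\rho$ is
not given as a sum of local terms and a bounded interaction of small rank. We work with the resolvent of $\rho$, using
the interpolation method of Rochberg and Weiss (\cite{RW}) for commutators with the Kalton--Peck map (\cite{KP}).

The paper is organised as follows. Section~\ref{s:def} contains the definitions. Sections~\ref{s:ent} and~\ref{s:flow}
are finite-dimensional. There we prove the resolvent estimate and apply it to $\rho^{1/2}$
(Proposition~\ref{p:root}) and to $\rho^{it}$ (Proposition~\ref{p:transport}). The two main bounds are
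Theorems~\ref{t:memory} and~\ref{t:modular} in Section~\ref{s:main}. In Section~\ref{s:ex} we construct the examples and
obtain the hierarchy (Corollary~\ref{c:hierarchy}).

\section{Processes, Generators and Isomorphisms}\label{s:def}

Let $\A$ be a finite-dimensional C*-algebra, realised as a unital subalgebra of a matrix algebra $M_k$, and write
$\A_I=\A^{\otimes I}$ for $I\subseteq\Z$. A \emph{process} with output algebra $\A$ is a state $\vphi$ on $\A_\Z$ that is
invariant under the shift $\alpha$. It is \emph{classical} if $\A$ is commutative, and \emph{mixing} if
$\vphi(x\,\alpha^n(y))\to\vphi(x)\vphi(y)$ for all $x,y$. For a finite interval $\Lambda$, let
$\rho_\Lambda\in\A_\Lambda$ be the density matrix of $\vphi$. The \emph{excess entropy} $E(\vphi)$ is the supremum over
$n$ of the mutual information between $\A_{[-n,0]}$ and $\A_{[1,n]}$.

Logarithms are natural, and inner products are linear in the second argument. We write $a\lesssim b$ if $a\le cb$ with
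an absolute constant $c$. For the standard properties of the von Neumann entropy $S$ and the relative entropy
$S(\cdot\|\cdot)$ we refer to \cite{OP}, and for modular theory to \cite{BR}.

\begin{definition}[\cite{LSA}]
For $a\in\A$ and $\omega\in\A_\N^*$ let $\tau_a(\omega)=\omega(a\otimes\cdot\,)$. Let $V_\vphi$ be the smallest subspace
of $\A_\N^*$ that contains $\vphi|_{\A_\N}$ and is invariant under all $\tau_a$. The \emph{process dimension} is
$\dim(\vphi)=\dim V_\vphi$.
\end{definition}

The \emph{operator Schmidt rank} of an operator on $\Hs_1\otimes\Hs_2$ is the least number of tensor products that sum
to it. In the formula $\vphi(a_1\otimes\dots\otimes a_n)=(\tau_{a_n}\circ\dots\circ\tau_{a_1}\vphi)(1)$, an initial
segment enters only through a vector of $V_\vphi$, and any segment only through an endomorphism of $V_\vphi$. Hence, if
$\dim(\vphi)=d$, the operator Schmidt rank of $\rho_\Lambda$ is
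\begin{equation}\label{e:rank}
\le d\ \text{ across a single cut of }\Lambda,\qquad
\le d^2\ \text{ between a subinterval and its complement in }\Lambda.
\end{equation}
The processes of dimension one are the product states.

\begin{definition}
A \emph{quantum generator} of $\vphi$ consists of a separable Hilbert space $\K$, a normal unital completely positive
(u.c.p.) map $\Phi\colon\A\otimes\B(\K)\to\B(\K)$ and a density operator $\varrho$ on $\K$ such that, with
$\Phi_a=\Phi(a\otimes\cdot\,)$,
\[ \Tr\varrho\,\Phi_1(x)=\Tr\varrho x,\qquad
   \vphi(a_1\otimes\dots\otimes a_n)=\Tr\varrho\;\Phi_{a_1}\circ\dots\circ\Phi_{a_n}(1). \]
Its \emph{memory entropy} is $S(\varrho)$.
\end{definition}

With $\K$ finite-dimensional, this describes the C*-finitely correlated states of \cite{FNW}.

Let $(\Hs_\vphi,\pi,\xi)$ be the GNS representation of $\vphi$ and $\M_\vphi=\pi(\A_\Z)''$. The state and the shift
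extend to $\M_\vphi$. We call the process \emph{faithful} if the extended state is faithful.

\begin{definition}
Two processes $\vphi$ and $\vphi'$, with possibly different output algebras, are \emph{isomorphic} if there is a
$*$-isomorphism $\M_\vphi\to\M_{\vphi'}$ that preserves the states and intertwines the shifts. The \emph{intrinsic
dimension} $\idim(\vphi)\in\N\cup\{\infty\}$ is the least dimension of a process isomorphic to $\vphi$.
\end{definition}

\begin{example}[Classical processes]\label{x:classical}
A classical process is always faithful, and isomorphism of classical processes has its usual measure-theoretic meaning.
Finite dimension implies $E(\vphi)\le\log\dim(\vphi)$, for instance by \eqref{e:rank} and Lemma~\ref{l:major} below. A
mixing classical process with finite excess entropy is weak Bernoulli (\cite{Bradley}) and hence isomorphic to an i.i.d.\
process (\cite{FO}). Its intrinsic dimension is therefore one.
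\end{example}

Now let $\vphi$ be faithful, with modular group $(\sigma_t)_{t\in\R}$ on $\M_\vphi$. A finite decomposition
$\vphi=\sum_x\vphi_x$ into positive functionals defines a random variable $X$ with distribution $\vphi_x(1)$. A u.c.p.\
map $\gamma\colon\Nc\to\M_\vphi$, with $\Nc$ a finite-dimensional C*-algebra, yields the classical-quantum state
$\bigoplus_x\vphi_x\circ\gamma$. We write $H(X|\gamma)$ for the conditional entropy of $X$ given $\Nc$ in this state.
Put
\begin{equation}\label{e:cnt}
H_\vphi(\gamma_1,\dots,\gamma_n)=\sup\Bigl(H(X_1,\dots,X_n)-\sum_{l=1}^nH(X_l|\gamma_l)\Bigr),
\end{equation}
where the supremum is over finite decompositions indexed by $n$-tuples. This is the entropy functional of Connes,
Narnhofer and Thirring (\cite{CNT}; see \cite[Section~3]{Stormer}).

\begin{definition}
The \emph{modular entropy} of a faithful process is the dynamical entropy of $\sigma_1$,
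\[ \hmod(\vphi)=\sup_\gamma\ \lim_{n\to\infty}\tfrac1nH_\vphi(\sigma_1\circ\gamma,\dots,\sigma_n\circ\gamma). \]
\end{definition}

\begin{remark}
Faithfulness and $\hmod$ depend only on the pair $(\M_\vphi,\vphi)$, so they are isomorphism invariants. The modular
entropy vanishes for classical processes and for faithful product states, since their modular groups preserve every
local algebra.
\end{remark}

\section{Entanglement and Operator Schmidt Rank}\label{s:ent}

In this section and the next, all Hilbert spaces are finite-dimensional. We first compare a density matrix of small
operator Schmidt rank with a tensor product.

\begin{lemma}[product majorant]\label{l:major}
Let $\rho$ be a density matrix on $\Hs_1\otimes\Hs_2$ of operator Schmidt rank at most $r$. There is a positive
$\kappa=\kappa_1\otimes\kappa_2$ with $\rho\le\kappa$ and $\Tr\kappa\le r$. If $\rho$ is invertible, then
$\rho=\kappa^{1/2}W\kappa^{1/2}$, where $0<W\le1$ is a sum of at most $r$ tensor products of contractions.
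\end{lemma}
\begin{proof}
The real vector space $\{\Tr_2\rho(1\otimes y): y=y^*\}$ has dimension at most $r$. Choose an Auerbach basis $(A_j)$ for
the trace norm. By the Hahn--Banach theorem, there are self-adjoint contractions $x_j$ with $\Tr x_jA_l=\delta_{jl}$,
while $\Tr|A_j|=1$. Then $\rho=\sum_jA_j\otimes B_j$ with $B_j=\Tr_1\rho(x_j\otimes1)$.

Let $\kappa_1=\sum_j|A_j|$ and $\kappa_2=\Tr_1\rho$. We have $\pm B_j\le\kappa_2$, so
\[ 2\bigl(|A_j|\otimes\kappa_2-A_j\otimes B_j\bigr)
   =(|A_j|+A_j)\otimes(\kappa_2-B_j)+(|A_j|-A_j)\otimes(\kappa_2+B_j)\ge0 . \]
Summing over $j$ gives $\rho\le\kappa$. In the invertible case, $\kappa_1^{-1/2}A_j\kappa_1^{-1/2}$ and
$\kappa_2^{-1/2}B_j\kappa_2^{-1/2}$ are the required contractions.
\end{proof}

Let $u\in\Hs_1\otimes\Hs_2$ have Schmidt decomposition $u=\|u\|\sum_jp_j^{1/2}e_j\otimes e'_j$ with $p_j>0$. Define
\[ u_z=\|u\|\sum_jp_j^{(1+z)/2}e_j\otimes e'_j,\qquad \Omega u=\frac{d}{dz}u_z\Big|_{z=0},\qquad
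   \Ent(u)=-\|u\|^2\sum_jp_j\log p_j=-2\ip{\Omega u}{u}. \]
The map $\Omega$ is not linear. For an operator $T$ we consider
\[ D_T(u,v)=\ip{\Omega u}{Tv}-\ip{u}{T\Omega v}, \]
which is linear in $T$. Let $\|u\|_p$ be the $\ell^p$ norm of the Schmidt coefficients, that is, the Schatten norm of
$u$ regarded as a matrix. Let $\|T\|_\diamond$ be the larger of the operator norms of $T$ with respect to $\|\cdot\|_4$
and to $\|\cdot\|_{4/3}$. The first part of the next lemma is the commutator theorem of \cite{RW}.

\begin{lemma}\label{l:comm}
Let $\|T\|\le1$ and $\|T\|_\diamond\le e^L$ with $L\ge1$. Then
\begin{enumerate}
\item[(a)] $|D_T(u,v)|\lesssim L\,\|u\|\|v\|$;
\item[(b)] if $T\ge0$, then $|D_T(u,v)|\lesssim L\bigl(\|T^{1/2}u\|\|v\|+\|u\|\|T^{1/2}v\|\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\|u\|=\|v\|=1$. Then $\|u_z\|_p=\|v_z\|_p=1$ for $p=2/(1+\re z)$. The function
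$g(z)=\ip{u_{-\bar z}}{Tv_z}$ is entire and bounded on vertical strips, and $g'(0)=-D_T(u,v)$. By H\"older's inequality,
$|g|\le1$ on $\re z=0$ and $|g|\le e^L$ on $\re z=\pm\frac12$. The three lines theorem gives $|g|\le e$ for
$|\re z|\le1/(2L)$. By Cauchy's estimates, $|g'|\lesssim L$ and $|g''|\lesssim L^2$ on the imaginary axis. This
proves~(a).

For (b), let $G(t)$ be the $2\times2$ matrix with entries $\ip{x_{it}}{Ty_{it}}$, $x,y\in\{u,v\}$. It is positive for
real $t$, and $\|G''\|\lesssim L^2$. With $b^2=\|T^{1/2}u\|^2+\|T^{1/2}v\|^2$, Taylor's formula gives
$0\le G(\pm t)\le b^2\pm tG'(0)+cL^2t^2$ for $t>0$. Optimising over $t$ yields $\|G'(0)\|\lesssim Lb$.
\end{proof}

\begin{definition}
A pair $(\Delta,\Delta_0)$ of positive definite operators on $\Hs_1\otimes\Hs_2$ is \emph{$r$-admissible} if $\Delta_0$
is a tensor product and $\Delta=\Delta_0^{1/2}W\Delta_0^{1/2}$, where $0<W\le1$ is a sum of at most $r$ tensor products
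of contractions. We then put $\Gamma=\Delta^{-1/2}\Delta_0\Delta^{-1/2}$.
\end{definition}

Multiplying $\Delta$ and $\Delta_0$ by the same positive number changes neither $W$ nor $\Gamma$. The next lemma is the
central estimate. It requires no bound on the spectra of $\Delta$ and $\Delta_0$.

\begin{lemma}[resolvent estimate]\label{l:res}
Let $(\Delta,\Delta_0)$ be $r$-admissible, $s>0$ and $\zeta=\pm i$. For vectors $u,v$ put
\[ R=(\Delta/s+\zeta)^{-1},\qquad\mu=(1+\Delta_0/s)^{-1/2},\qquad x=\mu^{-1}R^*u,\qquad y=\mu^{-1}Rv . \]
Then
\begin{align}
|D_R(u,v)|&\lesssim\log(2r)\Bigl(\|x\|\|v\|+\bigl(\|(1+\Delta/s)^{-1/2}u\|+\|\mu^{1/2}u\|\bigr)\|y\|
   +\|u\|\|\mu^{1/2}y\|\Bigr)\label{e:fine}\\
 &\lesssim\log(2r)\bigl(\|x\|\|v\|+\|u\|\|y\|\bigr).\label{e:crude}
\end{align}
Moreover, with $q(\lambda)=\lambda^{1/2}/(\lambda+\zeta)$,
\begin{equation}\label{e:xy}
\|x\|\le\|u\|+\|\Gamma^{1/2}\bar q(\Delta/s)u\|,\qquad\|y\|\le\|v\|+\|\Gamma^{1/2}q(\Delta/s)v\| .
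\end{equation}
\end{lemma}
\begin{proof}
Let $a_j$ and $b_l$ be the eigenvalues of the two tensor factors of $\Delta_0$. A spectral projection of $\Delta_0$ for
a half-line keeps those matrix entries of a vector for which $a_j$ lies on one side of $t/b_l$, for a fixed $t$. After
ordering the rows and columns and inserting zero rows and columns, it is a triangular truncation. By Matsaev's theorem
(\cite{GK}), triangular truncation is bounded in the Schatten $p$-norm, $1<p<\infty$, uniformly in the size of the
matrix. A monotone $[0,1]$-valued function of $\Delta_0$ is an average of such projections. Hence $\mu$, $\mu^2$ and
$\mu'=(1-\mu^2)^{1/2}$ satisfy $\|\cdot\|_\diamond\lesssim1$. Since $\|W\|_\diamond\le r$, Lemma~\ref{l:comm} applies
to $\mu$, $\mu^2$ and $\mu'W\mu'$ with $L\lesssim\log(2r)$.

Let $A=\mu(\Delta/s+\zeta)\mu=\mu'W\mu'+\zeta\mu^2$. Then $Ay=\mu v$ and $A^*x=\mu u$, so
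\[ D_\mu(u,y)=\ip{\Omega u}{Rv}-\ip{x}{A\Omega y},\qquad D_\mu(x,v)=\ip{\Omega x}{Ay}-\ip{u}{R\Omega v}. \]
Adding these, we obtain the identity
\[ D_R(u,v)=D_\mu(x,v)+D_\mu(u,y)-D_{\mu'W\mu'}(x,y)-\zeta D_{\mu^2}(x,y). \]
For $T=\mu'W\mu'$ and for $T=\mu^2$ we have
\[ \|T^{1/2}y\|^2\le\ip{Rv}{(1+\Delta/s)Rv}\le2\|(1+\Delta/s)^{-1/2}v\|^2\le2\|v\|^2, \]
and the same holds with $x,u$ in place of $y,v$. Applying Lemma~\ref{l:comm}(a) to the first term of the identity and
(b) to the other three gives \eqref{e:fine}. Since $\mu\le1$, \eqref{e:crude} follows. Finally,
$\|y\|^2=\|Rv\|^2+\|\Gamma^{1/2}(\Delta/s)^{1/2}Rv\|^2$ and $\|R\|\le1$. The vector $x$ is treated in the same way.
\end{proof}

Throughout, we let
\[ F(\lambda)=\frac{\lambda^{1/2}}{1+\lambda}. \]
For $G=F$ and for $G=F\cdot\log$, Cauchy's formula on the right half-plane reads
\begin{equation}\label{e:cauchy}
G(\Delta)=\frac1{2\pi}\sum_{\zeta=\pm i}\int_0^\infty G(-\zeta s)\,(\Delta/s+\zeta)^{-1}\,\frac{ds}s .
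\end{equation}
Here $|F(\pm is)|\le\min(s,1/s)^{1/2}$, so in both cases the coefficient is integrable.

Our first application concerns $\rho^{1/2}$, regarded as a unit vector in the tensor product of the Hilbert--Schmidt
spaces of $\Hs_1$ and $\Hs_2$. This is the canonical purification, and its entanglement is known as reflected entropy
(\cite{DF}).

\begin{proposition}\label{p:root}
If the density matrix $\rho$ has operator Schmidt rank at most $r$, then $\Ent(\rho^{1/2})\lesssim r\log(2r)$.
\end{proposition}
\begin{proof}
Mixing $\rho$ with a multiple of the identity raises the rank by at most one. By continuity, we may therefore assume
that $\rho$ is invertible. Take $\kappa$ and $W$ from Lemma~\ref{l:major}. The operators $\Delta X=\rho X\kappa^{-1}$
and $\Delta_0X=\kappa X\kappa^{-1}$ form an $r$-admissible pair. Put
\[ \psi=\rho^{1/2},\qquad\chi=\Delta^{-1/2}\psi+\Delta^{1/2}\psi=\kappa^{1/2}(1+W). \]
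Then $\psi=F(\Delta)\chi$, and so
\begin{equation}\label{e:entroot}
-\tfrac12\Ent(\psi)=D_{F(\Delta)}(\psi,\chi)+\ip{F(\Delta)\psi}{\Omega\chi}.
\end{equation}
The vector $\chi$ has norm at most $2\sqrt r$ and at most $r+1$ Schmidt coefficients. A probability vector of this
length satisfies $\sum p_j\log^2p_j\lesssim\log^2(2r)$. Thus the last term is $\lesssim\sqrt r\log(2r)$ in modulus.

For the first term we use Lemma~\ref{l:res} with $u=\psi$ and $v=\chi$. If $0\le\re z\le\frac12$, operator monotonicity
shows that $\rho^z\kappa^{-z}$ is a contraction. Hence $\|\Gamma^{1/2}\Delta^z\psi\|$, which is the Hilbert--Schmidt
norm of $\kappa^{1/2}\rho^z\kappa^{-z}$, is at most $\sqrt r$. If $g\circ\exp$ is a Schwartz function, Fourier inversion
gives
\begin{equation}\label{e:strip}
\|\Gamma^{1/2}g(\Delta/s)\Delta^\theta\psi\|\le c_g\sqrt r\qquad(0\le\theta\le\tfrac12,\ s>0).
\end{equation}
This applies to $q$, to $\bar q$ and to $g(\lambda)=\lambda^{7/8}/(\lambda+\zeta)$. With this $g$,
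\[ q(\Delta/s)\chi=q(\Delta/s)\Delta^{1/2}\psi+\zeta^{-1}s^{-1/2}\psi-\zeta^{-1}s^{-5/8}g(\Delta/s)\Delta^{1/8}\psi . \]
From \eqref{e:xy} and \eqref{e:strip} we obtain $\|x\|\lesssim\sqrt r$ and $\|y\|\lesssim\sqrt r\,(1+s^{-5/8})$.

The vectors $\Delta^{-1/2}\psi=\kappa^{1/2}$ and $\Delta_0^{-1/2}\psi=\kappa^{-1/2}\rho^{1/2}\kappa^{1/2}$ have norm at
most $\sqrt r$. Therefore $\|(1+\Delta/s)^{-1/2}\psi\|$ and $\|\mu^{1/2}\psi\|$ are both at most
$\min\bigl(1,(sr)^{1/4}\bigr)$. Also $\|\mu^{1/2}y\|^2\le\|\mu y\|\|y\|\le\|\chi\|\|y\|$. Now \eqref{e:fine} yields
\[ |D_R(\psi,\chi)|\lesssim r\log(2r)\,(1+s^{-3/8}). \]
Since $3/8<1/2$, integration in \eqref{e:cauchy} bounds the first term of \eqref{e:entroot} as claimed.
\end{proof}

\section{Information Transport by the Modular Flow}\label{s:flow}

We next bound the rate at which $\Delta^{it}$ changes entanglement. As $\log\Delta$ has no useful norm bound, we first
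perform an unsharp measurement of it. Let $f=\sqrt6\,F^2$, so that $\int_0^\infty f(\lambda)^2\,d\lambda/\lambda=1$,
and write $\Delta_{(\nu)}=e^{-\nu}\Delta$. The operators $f(\Delta_{(\nu)})$, $\nu\in\R$, describe a measurement that
commutes with the flow. For $g\in L^2(d\lambda/\lambda)$, let $\hat g$ be the unitary Fourier transform of
$g\circ\exp$. By Plancherel's theorem, for every operator $X$,
\begin{equation}\label{e:planch}
\int g(\Delta_{(\nu)})\,X\,g(\Delta_{(\nu)})^*\,d\nu=\int|\hat g(t)|^2\,\Delta^{it}X\Delta^{-it}\,dt .
\end{equation}
We denote by $w=|\hat f|^2$ the even probability density obtained from $f$.

\begin{lemma}\label{l:rate}
Let $(\Delta,\Delta_0)$ be $r$-admissible, and let $(\psi_j)$ be finitely many vectors with $\sum_j\|\psi_j\|^2=1$ and
$\sum_j\|\Gamma^{1/2}\Delta^{it}\psi_j\|^2\le r$ for all $t\in\R$. Then the function
\[ t\mapsto\sum_j\int\Ent\bigl(f(\Delta_{(\nu)})\Delta^{it}\psi_j\bigr)\,d\nu \]
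has Lipschitz constant $\lesssim\sqrt r\log(2r)$.
\end{lemma}
\begin{proof}
For fixed $j$, $\nu$ and $t$ write $K=\log\Delta_{(\nu)}$, abbreviate $F(\Delta_{(\nu)})$ by $F$, and put
$v=\sqrt6\,F\Delta^{it}\psi_j$ and $u=Fv$. The eigenvalues of the reduced density matrix of $u$ can be chosen real
analytic in $t$. They are non-negative, so their isolated zeros have even order, and $\Ent(u)$ is continuously
differentiable. Differentiation gives $\frac d{dt}\Ent(u)=-4\re\ip{\Omega u}{iKu}$, which has modulus $2|D_K(u,u)|$.
Expanding the definitions shows that
\begin{equation}\label{e:three}
D_K(u,u)=D_{KF}(u,v)-D_F(Ku,v)+D_1(Ku,u).
\end{equation}

Each of $u$, $v$ and $Ku$ has the form $v^g=g(\Delta_{(\nu)})\Delta^{it}\psi_j$ for a fixed function
$g\in L^2(d\lambda/\lambda)$. By \eqref{e:planch} and the hypotheses,
\begin{equation}\label{e:square}
\sum_j\int\|v^g\|^2d\nu=\|g\|^2,\qquad\sum_j\int\|\Gamma^{1/2}v^g\|^2d\nu\le r\|g\|^2 .
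\end{equation}
Apply \eqref{e:crude} and \eqref{e:xy} to the admissible pair $(e^{-\nu}\Delta,e^{-\nu}\Delta_0)$. Multiplication by
$q(\cdot/s)$ or its conjugate does not increase $\|g\|$. Hence \eqref{e:square} and the Cauchy--Schwarz inequality give,
for $R=(\Delta_{(\nu)}/s+\zeta)^{-1}$,
\[ \sum_j\int|D_R(v^{g_1},v^{g_2})|\,d\nu\lesssim\sqrt r\log(2r)\,\|g_1\|\|g_2\|, \]
uniformly in $s$. By \eqref{e:cauchy}, the same bound holds with $F$ or $KF$ in place of $R$. The last term of
\eqref{e:three} is covered by Lemma~\ref{l:comm}(a) and \eqref{e:square}. Thus
$\sum_j\int|\frac d{dt}\Ent(u)|\,d\nu\lesssim\sqrt r\log(2r)$, and we integrate over $t$.
\end{proof}

We turn this into a bound on the expression in \eqref{e:cnt}. Conditioning on information that can be read from a
subsystem lowers the entropy of this subsystem, and the flow can replenish it only at the rate just obtained. The price
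of the measurement is a random error in the time of observation.

\begin{proposition}\label{p:transport}
Let $\rho$ be a density matrix on $\Hs_1\otimes\Hs_2$ of operator Schmidt rank at most $r$. With $\rho^{it}=1$ on
$\ker\rho$, define
\[ \beta_t(b)=\int w(t')\,\rho^{i(t+t')}(b\otimes1)\rho^{-i(t+t')}\,dt',\qquad b\in\B(\Hs_1). \]
Let $\rho=\sum_{y\in\Y}\omega_y$ with $\omega_y\ge0$, where $\Y$ is a finite set of $n$-tuples, and let
$Y=(Y_1,\dots,Y_n)$ be the corresponding random variable. Then for $t_1<\dots<t_n$,
\[ H(Y)-\sum_{j=1}^nH(Y_j|\beta_{t_j})\le c\sqrt r\log(2r)\,(t_n-t_1)+\log\dim\Hs_1+\log\log(2|\Y|)+c, \]
where $c$ is an absolute constant.
\end{proposition}
\begin{proof}
Replace $\omega_y$ by $(1-\eps)\omega_y+\eps(\Tr\omega_y)\,1/\Tr1$. This makes $\rho$ invertible and raises its operator
Schmidt rank by at most one. The left-hand side is continuous as $\eps\to0$, because each $\omega_y$ is supported in the
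range of $\rho$. So we assume that $\rho$ is invertible and take $\kappa$ from Lemma~\ref{l:major}.

We work in $\Hs_1\otimes\Hs_2\otimes\overline{\Hs_1\otimes\Hs_2}\otimes\ell^2(\Y)$, the Hilbert--Schmidt space tensored
with $\ell^2(\Y)$. Entanglement now refers to the splitting into the first factor $\Hs_1$ and all the others. The
operators $\Delta X=\rho X\rho^{-1}$ and $\Delta_0X=\kappa X\rho^{-1}$, acting trivially on $\ell^2(\Y)$, form an
$r$-admissible pair, and $\Gamma$ is left multiplication by $\rho^{-1/2}\kappa\rho^{-1/2}$. The vectors
$\psi_y=\omega_y^{1/2}\otimes e_y$ satisfy
\begin{equation}\label{e:avg}
\sum_y\|\Gamma^{1/2}\Delta^{it}\psi_y\|^2=\sum_y\Tr\bigl(\rho^{-1/2}\kappa\rho^{-1/2}\rho^{it}\omega_y\rho^{-it}\bigr)
=\Tr\kappa\le r .
\end{equation}

For each $t$, the vectors $f(\Delta_{(\nu)})\Delta^{-it}\psi_y$ define a joint state of the classical variables $Y,\nu$
and the quantum system $\Hs_1$. The distribution of $(Y,\nu)$ does not depend on $t$. By \eqref{e:planch}, discarding
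$\nu$ leaves the state that defines $H(\,\cdot\,|\beta_t)$. Let $S_j(t)\in[0,\log\dim\Hs_1]$ be the conditional entropy
of $\Hs_1$ given $Y_1,\dots,Y_j$ and $\nu$. Then $S_j(-t)$ is the function of Lemma~\ref{l:rate} for the family of
vectors $\sum_{y_{j+1},\dots,y_n}\psi_y$. The hypothesis of the lemma holds by \eqref{e:avg} and orthogonality of the
$e_y$.

Conditioning reduces entropy, so by the chain rule for the mutual information $I$,
\[ H(Y_j|Y_1,\dots,Y_{j-1})-H(Y_j|\beta_{t_j})\le I(Y_j:\nu\,|\,Y_1,\dots,Y_{j-1})+S_{j-1}(t_j)-S_j(t_j). \]
We sum over $j$. The left-hand side of the proposition is then at most
\[ I(Y:\nu)+S_0(t_1)-S_n(t_n)+\sum_{j=1}^{n-1}\bigl(S_j(t_{j+1})-S_j(t_j)\bigr). \]
By Lemma~\ref{l:rate}, the last sum is $\lesssim\sqrt r\log(2r)\,(t_n-t_1)$.

It remains to bound $I(Y:\nu)$. We can write $\nu=Z-Z'$, where $Z$ given $Y=y$ has the spectral distribution of
$\log\Delta$ in $\psi_y$, and $Z'$ is independent of $(Y,Z)$ with density $f(e^z)^2$. Since $\omega_y\le\rho$,
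\[ \ip{\psi_y}{\Delta^{\pm1}\psi_y}=\Tr\bigl(\rho\,\omega_y^{1/2}\rho^{-1}\omega_y^{1/2}\bigr)\le1 . \]
Thus $\mathbb E\,e^{|Z|}\le2|\Y|$ and $\mathbb E|\nu|\lesssim\log(2|\Y|)$. The differential entropy of $\nu$ is at most
$\log(2e\,\mathbb E|\nu|)$. Its conditional differential entropy given $Y$ is at least that of $Z'$, a finite constant.
Hence $I(Y:\nu)\le\log\log(2|\Y|)+c$.
\end{proof}

\section{Upper Bounds in Terms of Process Dimension}\label{s:main}

We now return to the infinite chain and prove the main bounds.

\begin{theorem}\label{t:memory}
There is an absolute constant $c$ such that every process of finite dimension $d$ has a quantum generator with memory
entropy at most $c\,d\log d$.
\end{theorem}

We use the following fact (\cite[Chapter~6]{OP}). For a state $\omega$ of a separable C*-algebra, consider the supremum
of $\sum_j\lambda_jS(\omega_j\|\omega)$ over finite convex decompositions $\omega=\sum_j\lambda_j\omega_j$. If it is
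finite, then the GNS von Neumann algebra of $\omega$ is a countable direct sum of type~I factors, and the supremum is
the von Neumann entropy of the density operator of $\omega$. For pure states of spin chains, a related passage from
bounded block entropy to type~I appears in \cite{Matsui}.

\begin{proof}
For $d=1$ a trivial memory suffices. Let $d\ge2$ and $\tilde\A=M_k\otimes M_k^{\mathrm{op}}$. The vector
$\rho_\Lambda^{1/2}$ defines the pure state $a\otimes b\mapsto\Tr(\rho_\Lambda^{1/2}a\rho_\Lambda^{1/2}b)$ on
$\tilde\A_\Lambda$. For a fixed local $a$, the non-negative quantity $\Tr(\rho_\Lambda^{1/2}a^*\rho_\Lambda^{1/2}a)$
does not increase as $\Lambda$ grows, by the monotonicity form of Lieb's concavity theorem (\cite{Lieb,OP}). By
polarisation, the pure states converge as $\Lambda\uparrow\Z$. Their limit $\tilde\vphi$ is a shift-invariant state on
$\tilde\A_\Z$ that extends $\vphi$.

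In the pure state $\rho_\Lambda^{1/2}$, the entropy of a subinterval is at most the sum of the entropies of the parts to
its left and to its right. By \eqref{e:rank} and Proposition~\ref{p:root}, this sum is at most $c\,d\log d$. Hence the
restriction of $\tilde\vphi$ to any finite interval has entropy at most $c\,d\log d$.

Let $\omega$ be the restriction of $\tilde\vphi$ to $\tilde\A_\N$, with GNS representation $\pi_\omega$ and von Neumann
algebra $\mathcal R$. For a finite decomposition of $\omega$, the quantity $\sum_j\lambda_jS(\omega_j\|\omega)$ is the
limit of the same quantity on $\tilde\A_{[1,n]}$, where it is bounded by the entropy of $\omega$ on that algebra. By the
fact quoted above, we can realise $\mathcal R$ as an algebra of block diagonal operators on a separable space $\K$, and
$\omega$ has a density operator $\varrho\in\mathcal R$ with $S(\varrho)\le c\,d\log d$.

By stationarity, $\omega(a^*a\otimes y^*xy)\le\|a\|^2\omega(y^*xy)$ for $a\in\tilde\A$, $y\in\tilde\A_\N$ and positive
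$x\in\tilde\A_\N$. The vectors of the GNS space given by the elements $a\otimes y$ are total. Therefore
$\pi_\omega(x)\mapsto\pi_\omega(1\otimes x)$ extends to a normal endomorphism $\theta$ of $\mathcal R$. It preserves
$\omega$, and its range commutes with the first site. Let $P\colon\B(\K)\to\mathcal R$ be the projection onto the
diagonal blocks. For $a\in\A\subseteq\tilde\A$, put
\[ \Phi(a\otimes x)=\pi_\omega(a\otimes1)\,\theta(P(x)). \]
This map is normal and u.c.p., $\Phi_1$ preserves $\varrho$, and
$\Phi_{a_1}\circ\dots\circ\Phi_{a_n}(1)=\pi_\omega(a_1\otimes\dots\otimes a_n)$. So $(\K,\Phi,\varrho)$ generates
$\vphi$.
\end{proof}

\begin{remark}
By \cite{FLW}, the space $\K$ cannot always be chosen finite-dimensional, even for classical processes with $d=3$.
\end{remark}

\begin{theorem}\label{t:modular}
There is an absolute constant $c$ such that every faithful process $\vphi$ of finite dimension $d$ satisfies
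\[ \hmod(\vphi)\le c\,d\log d . \]
\end{theorem}

For the proof we transfer Proposition~\ref{p:transport} to infinite volume.

\begin{lemma}\label{l:infinite}
Let $\vphi$ be faithful with $2\le d=\dim(\vphi)<\infty$, and let $I$ be a finite interval. For $b\in\A_I$ put
$\beta_t(b)=\int w(t')\,\sigma_{t+t'}(\pi(b))\,dt'$. For every decomposition $\vphi=\sum_{y\in\Y}\vphi_y$ indexed by a
finite set of $n$-tuples, and all $t_1<\dots<t_n$,
\[ H(Y)-\sum_{j=1}^nH(Y_j|\beta_{t_j})\le c\,(t_n-t_1)\,d\log d+|I|\log k+\log\log(2|\Y|)+c . \]
\end{lemma}
\begin{proof}
Let $\Delta_\vphi$ be the modular operator of $\vphi$. For an interval $\Lambda\supseteq I$, let $\Delta_\Lambda$ and
$\sigma^\Lambda$ be the modular operator and group of $\vphi$ on $\pi(\A_\Lambda)$, and $P_\Lambda$ the projection onto
$\pi(\A_\Lambda)\xi$. The quadratic form of $\Delta_\Lambda$ is the restriction of that of $\Delta_\vphi$. Hence
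$(1+\Delta_\Lambda)^{-1}P_\Lambda v$ is the projection of $(1+\Delta_\vphi)^{-1}v$ onto $\pi(\A_\Lambda)\xi$ in the
graph inner product of $\Delta_\vphi^{1/2}$. By Kaplansky's density theorem, the union of these subspaces is a core for
$\Delta_\vphi^{1/2}$. So $(1+\Delta_\Lambda)^{-1}P_\Lambda\to(1+\Delta_\vphi)^{-1}$ strongly. The limit has neither $0$
nor $1$ as an eigenvalue, and thus $\Delta_\Lambda^{it}P_\Lambda\to\Delta_\vphi^{it}$ strongly. Since
\begin{equation}\label{e:cs}
|\vphi_y(x)|\le\vphi_y(1)^{1/2}\|x\xi\|,
\end{equation}
we obtain $\vphi_y(\sigma_t^\Lambda(\pi(b)))\to\vphi_y(\sigma_t(\pi(b)))$ for $b\in\A_I$.

By faithfulness, the support of $\rho_\Lambda$ is central in $\A_\Lambda$, and
$\sigma^\Lambda_t(\pi(b))=\pi(\rho_\Lambda^{it}b\rho_\Lambda^{-it})$. Apply Proposition~\ref{p:transport} to the density
matrices $\omega_y\in\A_\Lambda$ of the $\vphi_y$, with $\Hs_1=(\mathbb C^k)^{\otimes I}$ and, by \eqref{e:rank},
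$r=d^2$. All reduced density matrices lie in $\A_I$, so conditioning on $\B(\Hs_1)$ is the same as conditioning on
$\A_I$. Now let $\Lambda\uparrow\Z$ and use dominated convergence in $t'$.
\end{proof}

It remains to remove the random error in time. Its cost does not depend on the interval $I$, so we can spread it over
many time steps.

\begin{proof}[Proof of Theorem~\ref{t:modular}]
Product states have modular entropy zero, so let $d\ge2$. Fix a u.c.p.\ map $\gamma\colon\Nc\to\M_\vphi$ and $\eps>0$,
and write $\gamma_t=\sigma_t\circ\gamma$. For maps on $\Nc$ put
$\|\gamma'-\gamma''\|_\vphi=\sup_{\|a\|\le1}\|(\gamma'(a)-\gamma''(a))\xi\|$.

\emph{1. Bounded alphabets.} Partition the state space of $\Nc$ into $N\ge2$ cells such that the entropy varies by at
most $\eps$ on the convex hull of each cell. The expression in \eqref{e:cnt} equals
\[ \sum_l\bigl(H(X_l)-H(X_l|\gamma_l)\bigr)-\Bigl(\sum_lH(X_l)-H(X_1,\dots,X_n)\Bigr). \]
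For each $l$, merge those values of $X_l$ whose conditional states on $\Nc$ lie in the same cell. The $l$-th term of the
first sum is the entropy of $\vphi\circ\gamma$ minus the mean entropy of the conditional states, so it decreases by at
most $\eps$. The second bracket is a relative entropy and does not increase. At the cost of $\eps$ per time step, we may
therefore assume that each $X_l$ takes at most $N$ values.

By \eqref{e:cs} and uniform continuity of entropy, there is a $\delta>0$ such that for every decomposition with at most
$N$ values and all u.c.p.\ maps $\gamma',\gamma''$ on $\Nc$,
\begin{equation}\label{e:cont}
\|\gamma'-\gamma''\|_\vphi\le\delta\quad\Longrightarrow\quad|H(X|\gamma')-H(X|\gamma'')|\le\eps .
\end{equation}

\emph{2. Discretising the error in time.} Choose a finite partition $\mathcal J$ of $\R$ into bounded intervals and one
remaining set of $w$-measure at most $\eps/\log N$. Take the intervals so short that
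$\|\gamma_{t-t'}-\gamma\|_\vphi\le\delta/2$ whenever $t,t'$ lie in the same interval. Choose a point $t_J$ in each
interval $J$. Note that $\mathcal J$ depends only on $\vphi$, $\gamma$ and $\eps$.

\emph{3. Localisation.} Fix $T\in\N$. Every u.c.p.\ map $\Nc\to\M_\vphi$ can be approximated in $\|\cdot\|_\vphi$ by
maps $\pi\circ\eta$, with $\eta$ u.c.p.\ into a local algebra. Indeed, Kaplansky's theorem applied to the Choi matrix
gives completely positive local approximations $\eta_0$. With $b=\max(\eta_0(1),1)^{-1/2}$ and any state $\chi$ of
$\Nc$, we can take $\eta=b\,\eta_0(\cdot)\,b+\chi(\cdot)(1-b\,\eta_0(1)\,b)$. Hence there are a finite interval $I$ and
u.c.p.\ maps $\eta_{l,J}\colon\Nc\to\A_I$ with
\[ \|\pi\circ\eta_{l,J}-\gamma_{l-t_J}\|_\vphi\le\delta/2 \]
for $1\le l\le T$ and all intervals $J\in\mathcal J$. It follows that
\begin{equation}\label{e:close}
\|\sigma_{jT+t'}\circ\pi\circ\eta_{l,J}-\gamma_{jT+l}\|_\vphi\le\delta\qquad(j\in\Z,\ t'\in J).
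\end{equation}

\emph{4. Conclusion.} Consider a decomposition with variables $X_1,\dots,X_{nT}$, each taking at most $N$ values. Group
them as $Y_j=(X_{jT+1},\dots,X_{jT+T})$ for $0\le j<n$. In the state that defines $H(Y_j|\beta_{jT})$, reveal the cell
of $\mathcal J$ that contains the integration variable $t'$. This lowers the conditional entropy by at most
$\log|\mathcal J|$. If the cell is an interval $J$, then data processing through $\eta_{l,J}$, together with
\eqref{e:close} and \eqref{e:cont}, bounds the conditional entropy of $X_{jT+l}$ by
$H(X_{jT+l}|\gamma_{jT+l})+\eps$. On the remaining cell we use the bound $\log N$. By subadditivity of conditional
entropy,
\[ H(Y_j|\beta_{jT})\le\log|\mathcal J|+2\eps T+\sum_{l=1}^TH(X_{jT+l}|\gamma_{jT+l}). \]
Combining this with Lemma~\ref{l:infinite} and step~1 gives
\[ \frac1{nT}H_\vphi(\gamma_1,\dots,\gamma_{nT})\le c\,d\log d+3\eps+\frac{\log|\mathcal J|}T
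   +\frac{|I|\log k+\log\log(2N^{nT})+c}{nT}. \]
We let $n\to\infty$, then $T\to\infty$, and finally $\eps\to0$.
\end{proof}

Since faithfulness and $\hmod$ are isomorphism invariants, the theorem can be applied to any isomorphic process.

\begin{corollary}\label{c:idim}
If $\vphi$ is faithful and $\idim(\vphi)<\infty$, then $\hmod(\vphi)\le c\,\idim(\vphi)\log\idim(\vphi)$.
\end{corollary}

\section{Processes of Large Intrinsic Dimension}\label{s:ex}

Our examples come from quasi-free fermions; see \cite[Section~5.2]{BR}. By a \emph{symbol} we mean a continuous function
$Q\colon\R/2\pi\Z\to[\frac38,\frac58]$ that is continuously differentiable off a finite set and whose Fourier
coefficients satisfy
\[ [Q]^2=\sum_{n\in\Z}|n|\,|\hat Q(n)|^2<\infty . \]
We regard $Q$ as an operator on $\ell^2(\Z)\cong L^2(\R/2\pi\Z)$. Let $\omega_Q$ be the gauge-invariant quasi-free state
of the CAR algebra with $\omega_Q(a^*(g)a(g'))=\ip{g'}{Qg}$. It is faithful on its von Neumann algebra, and its modular
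group acts by $a^*(g)\mapsto a^*(e^{it\epsilon}g)$, where $\epsilon=\log\frac Q{1-Q}$.

Let $\A=M_2$. For a finite interval $\Lambda$, the Jordan--Wigner transformation identifies $\A_\Lambda$ with the CAR
algebra over $\ell^2(\Lambda)$. On even elements, these identifications are compatible with the shift and with enlarging
$\Lambda$. As $\omega_Q$ vanishes on odd elements, it defines a process $\vphi_Q$ on the qubit chain.

\begin{lemma}\label{l:qf}
The process $\vphi_Q$ is mixing and faithful, and $E(\vphi_Q)\le6[Q]^2$. If $Q$ is a trigonometric polynomial of degree
$m$, then $\dim(\vphi_Q)\le4^m$.
\end{lemma}
\begin{proof}
\emph{Mixing.} Up to phases, tensor products of Pauli matrices are products of distinct Majorana operators, of which
there are two per site. By Wick's formula, the expectation of a product of $2l$ of them is, up to a phase, the Pfaffian
of a principal submatrix of the antisymmetric covariance matrix. This matrix has norm $\|2Q-1\|\le\frac14$, so the
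expectation is at most $4^{-l}$ in modulus.

Let $x,y$ be tensor products of Pauli matrices. If both are even, Wick's formula and $\hat Q(n)\to0$ give
$\vphi_Q(x\alpha^n(y))\to\vphi_Q(x)\vphi_Q(y)$. If exactly one is odd, both sides vanish. If both are odd,
$x\alpha^n(y)$ contains the Majorana operators of all sites between the two supports, so its expectation tends to zero.

\emph{Excess entropy and faithfulness.} Cut $\Lambda$ in $p$ places. The product of the marginals is the quasi-free
state whose covariance $Q'$ is the block diagonal part of the compression $Q_\Lambda$. The sum of the two relative
entropies between this product and $\vphi_Q|_{\A_\Lambda}$ is
\begin{equation}\label{e:sym}
\Tr(Q_\Lambda-Q')\Bigl(\log\frac{Q_\Lambda}{1-Q_\Lambda}-\log\frac{Q'}{1-Q'}\Bigr)\le6\Tr(Q_\Lambda-Q')^2\le6p\,[Q]^2 ,
\end{equation}
because $\lambda\mapsto\log\frac\lambda{1-\lambda}$ is $6$-Lipschitz on $[\frac38,\frac58]$. With $p=1$ this bounds the
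excess entropy.

With $p=2$, cut at both ends of a finite interval $I$ and let $\Lambda\uparrow\Z$. By \eqref{e:sym}, $\vphi_Q$ and the
product of its three marginals have finite relative entropy in both directions. They therefore have the same support
projection in $\A_\Z^{**}$. Since $\rho_I$ is invertible, the support of the product commutes with $\A_I$. As $I$ is
arbitrary, the support of $\vphi_Q$ is central, which means that $\vphi_Q$ is faithful.

\emph{Dimension.} The space $V_{\vphi_Q}$ is spanned by the functionals $y\mapsto\vphi_Q(x\otimes y)$ with
$x\in\A_{[-n,0]}$. Let $y$ be an ordered product of distinct Majorana operators of the right half-chain. In fermionic
terms, $x\otimes y$ is $xy$ for even $y$ and $x\Pi y$ for odd $y$, where $\Pi$ is the parity operator of $[-n,0]$.

In Wick's formula, sort the pairings by the set $U$ of factors of $y$ that are paired across the cut. Only subsets $U$
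of the $2m$ Majorana operators at the sites $1,\dots,m$ contribute, and $|U|$ must have the parity of $y$. The
contribution of $U$ is a number depending only on $x$ and $U$, times $\pm\omega_Q(y\text{ with }U\text{ deleted})$. The
sign depends only on $y$ and $U$, and the contribution is zero unless $y$ contains $U$. Hence $V_{\vphi_Q}$ lies in the
span of $4^m$ functionals.
\end{proof}

On the CAR algebra, the modular entropy is given exactly by the formula of \cite{Neshveyev}, which completes
\cite{SV}. We need only a lower bound, but on the spin chain, so we include a direct proof.

\begin{lemma}\label{l:lower}
$\displaystyle\hmod(\vphi_Q)\ge\frac15\int_{-\pi}^\pi|Q'(\theta)|\,d\theta$.
\end{lemma}
\begin{proof}
On the spin chain and on the CAR algebra, the even part of the von Neumann algebra is the fixed-point algebra of a
state-preserving automorphism. It is therefore invariant under the modular group, which restricts to the modular group
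of the restricted state. By faithfulness, both even parts are isomorphic to the GNS algebra of the common even
C*-algebra. So $\sigma_t$ acts on even elements as the modular group of $\omega_Q$ does.

Fix $T\in\N$. Choose $p$ disjoint arcs, each mapped diffeomorphically by $\epsilon$ onto an interval of length $2\pi/T$.
Let $g_l$ equal $(T|\epsilon'|/2\pi)^{1/2}$ on the $l$-th arc and zero elsewhere. By a change of variables, the vectors
$g_{jl}=e^{ijT\epsilon}g_l$ are orthonormal in $L^2(d\theta)$. Hence the projections $e_{jl}=a^*(g_{jl})a(g_{jl})$
commute, and $e_{jl}=\sigma_{jT}(e_{0l})$. Let $\gamma$ be the inclusion of the algebra generated by
$e_{01},\dots,e_{0p}$.

For $x\in\{0,1\}^{n\times p}$, let $e_x$ be the corresponding joint spectral projection of the $e_{jl}$ with
$1\le j\le n$. With the modular conjugation $J$ of $\vphi_Q$, the functionals $\vphi_x(y)=\ip\xi{yJe_xJ\xi}$ form a
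decomposition of $\vphi_Q$. We denote its variables by $X_{jl}$. The restriction of $\omega_Q$ to the $np$ modes
$g_{jl}$ has a density matrix of norm at most $(5/8)^{np}$, and $e_x$ has rank one there. Since
$\vphi_x(1)=\omega_Q(e_x)$, we obtain $H(X)\ge np\log\frac85$.

Write $e=e_{jl}$, $g=g_{jl}$ and $b=\ip g{Qg}$. Wick's formula, continued analytically in the modular time, gives
\[ \ip{e\xi}{Je\xi}=\ip{e\xi}{\Delta_{\vphi_Q}^{1/2}e\xi}=b^2+\ip g{\sqrt{Q(1-Q)}\,g}^2\ge b^2+\tfrac{15}{64}. \]
A measurement of $e$ therefore differs from $X_{jl}$ with probability
$2\bigl(b-\ip{e\xi}{Je\xi}\bigr)\le2\bigl(\frac14-\frac{15}{64}\bigr)=\frac1{32}$. By Fano's inequality,
$H(X_{jl}|\sigma_{jT}\circ\gamma)\le0.14$.

In \eqref{e:cnt}, use the variable $(X_{jl})_l$ at time $jT$ and constant variables at all other times. As
$\log\frac85\ge0.47$, we obtain $\hmod(\vphi_Q)\ge0.33\,p/T$. The set on which $\epsilon'$ exists, is continuous and is
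non-zero is, up to finitely many points, a countable union of open arcs. For large $T$ we can thus make $p/T$ exceed any
number below $\frac1{2\pi}\int|\epsilon'|$. Finally, $|\epsilon'|\ge4|Q'|$ and $0.33\cdot4/(2\pi)>1/5$.
\end{proof}

\begin{corollary}\label{c:hierarchy}
Let $\eps>0$.
\begin{enumerate}
\item For every $d\in\N$ there is a mixing process on the qubit chain, of finite dimension and with excess entropy less
than $\eps$, which is not isomorphic to any process of dimension at most $d$.
\item There is a mixing process on the qubit chain, with excess entropy less than $\eps$, which is not isomorphic to any
process of finite dimension.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Let $Q(\theta)=\frac12+b\cos(m\theta)$ with $0<b\le\frac18$. By Lemmas~\ref{l:qf} and~\ref{l:lower},
\begin{equation}\label{e:family}
\dim(\vphi_Q)\le4^m,\qquad E(\vphi_Q)\le3b^2m,\qquad\hmod(\vphi_Q)\ge\tfrac45\,bm .
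\end{equation}
Take $b=m^{-2/3}/8$ and let $m\to\infty$. The excess entropy tends to zero and the modular entropy to infinity. By
Corollary~\ref{c:idim}, $\idim(\vphi_Q)\to\infty$.

2. Let $Q(\theta)=\frac12+b\,\theta\sin(\pi^2/\theta)$ for $|\theta|\le\pi$, with $0<b\le1/(8\pi)$. Then
$\int|Q'|=\infty$. Splitting the integral at $|\theta|=2\sqrt t$ shows that
$\|Q(\cdot+t)-Q\|_{L^2}^2\lesssim b^2t^{3/2}$ for $0<t\le1$. Hence
\[ [Q]^2\lesssim\int_0^1t^{-2}\,\|Q(\cdot+t)-Q\|_{L^2}^2\,dt\lesssim b^2 . \]
So $Q$ is a symbol, $E(\vphi_Q)<\eps$ for small $b$, and $\hmod(\vphi_Q)=\infty$. By Corollary~\ref{c:idim},
$\idim(\vphi_Q)=\infty$.
\end{proof}

\begin{remark}
By Example~\ref{x:classical}, neither phenomenon occurs for classical processes. We do not claim that the order
$d\log d$ is optimal in either theorem. Taking $b=\frac18$ in \eqref{e:family} shows that the supremum of the modular
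entropy over faithful processes of dimension at most $d$ grows at least like $\log d$. Its exact order remains open.
\end{remark}

\end{document}
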